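\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\ff}{{\mathbb F}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bQ}{{\mathbb Q}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Ss}{{\mathcal S}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Power utility under a change of regime of interest rate:\\ a short proof by contraction on the jump}
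\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main results of Iftimie, Jeanblanc, Lim and Nguyen on the maximization of power utility, with exponent $p\in(0,1)$, when the interest rate changes regime at a random time. We keep their assumptions: immersion, bounded coefficients and intensity, a non-negative rate, and a volatility bounded away from zero. The dual BSDE is reduced to a fixed point equation for one bounded random variable, and the corresponding map is a contraction with constant $p$. This gives existence and uniqueness among solutions bounded above and away from zero, without any existence or comparison theorem for BSDEs. H\"older's inequality then yields both value functions and the optimal strategy. The same well-posedness follows for the primal BSDE, in which we correct a misprint.
\end{abstract}

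\section{Introduction}

Portfolio and consumption problems with random coefficients are commonly solved by means of backward stochastic differential equations (BSDEs). For a Brownian filtration, we refer to Hu, Imkeller and M\"uller \cite{HIM} and to Cheridito and Hu \cite{CH}. Iftimie, Jeanblanc, Lim and Nguyen \cite{IJLN} consider an investor with power utility who faces a shock on the interest rate at a random time $\tau$. The shock cannot be hedged, and the dual problem leads to a BSDE with one jump, whose generator contains the non-Lipschitz term $(y+u)^{1-p}y^p$. Their main results are that this BSDE has a solution \cite[Theorem 1]{IJLN}, that the solution is unique and gives the optimal strategy \cite[Section 4.5 and Proposition 4]{IJLN}, and that the primal value process is the unique solution of a second BSDE \cite[Theorem 2]{IJLN}.

Two methods are standard for such equations. The first one, due to Ankirchner \emph{et al.} \cite{ABE} and to Kharroubi and Lim \cite{KL}, is followed in \cite{IJLN}. One solves a family of Brownian BSDEs after the jump and one more before it, and then glues the solutions. The equation before the jump requires a truncation, an existence theorem for monotone generators and a comparison theorem. The second method stays in the large filtration. One truncates the generator, applies the Lipschitz theory (see \cite{DQS} for the case of a default jump), and removes the truncation by a priori bounds, usually obtained from a comparison theorem with jumps. It is developed by Becherer \cite{Be} and by Becherer, B\"uttner and Kentia \cite{BBK}, whose applications include power utility of terminal wealth.

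Here, we prove these results under the assumptions of \cite{IJLN}, recalled as (H1)--(H4) below, without either method. Under an explicit probability $\bQ$, and for a bounded random variable $v$ known at time $\tau$, we set
$$
Y^v_t=\bE^\bQ\Big[\int_t^T \frac{K^v_s}{K^v_t}\,ds+\frac{K^v_T}{K^v_t}\,\Big|\,\G_t\Big]\;,\qquad K^v_t=\exp\Big(\int_0^tk_s\,ds+v\ind_{\tau\le t}\Big)\;,
$$
where $k$ is a given bounded process. The dual BSDE turns out to be the equation
$$
v=p\,\big(\ln Y^v_{\tau-}-\ln Y^v_\tau\big)\quad\text{on }\{\tau\le T\}\;.
$$
The value $Y^v_\tau$ does not depend on $v$, and changing $v$ by at most $\epsilon$ changes $\ln Y^v$ by at most $\epsilon$. The right-hand side is therefore a contraction of the whole space $L^\infty$, with constant $p$. Its fixed point gives existence, uniqueness and the required bounds together. Besides stochastic calculus and Banach's theorem, we only use Kusuoka's martingale representation theorem \cite{Ku}, which is also used in \cite{IJLN}.

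Several of our ingredients are known. Contraction for the distance between logarithms goes back to Thompson \cite{Th} and is a multiplicative form of Blackwell's argument \cite{Bl}; see \cite{HSWZ} for a recent use with Riccati BSDEs. For consumption problems on an infinite horizon, Gutekunst, Herdegen and Hobson \cite{GHH} exploit the same homogeneity in a model with finitely many regimes, and Abi Jaber \emph{et al.} \cite{AGHH} write the BSDE of a continuous model as a fixed point equation for a conditional expectation. Claims whose payoff at default depends on their own value before default are studied by Duffie, Schroder and Skiadas \cite{DSS}. Our verification follows the duality principle of Karatzas \emph{et al.} \cite{KLSX}, in the H\"older form used for instance by Guasoni and Robertson \cite{GR}. The power relation between the two value processes is proved for semimartingale models by Nutz \cite[Proposition 4.4]{Nu}. What we have not found in the literature is the reduction of the BSDE to the above equation for its jump.

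Sections \ref{setup} and \ref{model} contain the assumptions and the optimization problem. The dual BSDE is solved in Section \ref{dual}. In Section \ref{primal}, we identify the value functions and the optimal strategy, and we treat the primal BSDE.

\section{Set up}\label{setup}

We fix $T<\infty$ and a complete probability space carrying a one-dimensional Brownian motion $B$ and a random time $\tau>0$. Let $\ff$ be the augmented filtration of $B$ on $[0,T]$, and let $H_t:=\ind_{\tau\le t}$. We write $\bG=(\G_t)_{t\in[0,T]}$ for the smallest filtration which satisfies the usual conditions, contains $\ff$ and makes $H$ adapted. Unless otherwise stated, all notions refer to $\bG$ and $\bP$. We make two assumptions on $\tau$.
\begin{itemize}
\item[{\bf (H1)}] Every $\ff$-martingale is a $\bG$-martingale. In particular, $B$ is a $\bG$-Brownian motion.
\item[{\bf (H2)}] There is a bounded predictable process $\lambda\ge0$, null after $\tau$, such that $M:=H-\int_0^\cdot\lambda_s\,ds$ is a martingale.
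\end{itemize}

BSDEs will be solved in the space $\B:=\Ss^{\infty,+}\times\Hh^2\times\Hh^2(M)$, where
\begin{itemize}
\item $\Ss^{\infty,+}$ is the set of c\`adl\`ag adapted processes lying between two positive constants;
\item $\Hh^2$ is the set of predictable $z$ with $\bE\int_0^Tz_t^2\,dt<\infty$, identified $dt\otimes d\bP$-a.e.;
\item $\Hh^2(M)$ is the set of predictable $u$ with $\bE\int_0^T\lambda_tu_t^2\,dt<\infty$, identified $\lambda\,dt\otimes d\bP$-a.e.
\end{itemize}

Under (H1) and (H2), the representation theorem of Kusuoka \cite[Theorem 2.3]{Ku} states that every square integrable martingale $N$ can be written
\begin{equation}\label{PRP}
N=N_0+\int_0^\cdot z_s\,dB_s+\int_0^\cdot u_s\,dM_s\;,\qquad (z,u)\in\Hh^2\times\Hh^2(M)\;.
\end{equation}

A jump integrand is determined by its value at $\tau$. Indeed, for predictable $u$ and $u'$, (H2) gives
\begin{equation}\label{attau}
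\bP(u_\tau\neq u'_\tau,\ \tau\le T)=\bE\int_0^T\ind_{u_t\neq u'_t}\,\lambda_t\,dt\;.
\end{equation}
Now let $Y\in\Ss^{\infty,+}$ and let $u$ be predictable. Suppose that $u_\tau=Y_\tau-Y_{\tau-}$ and $a\le Y_\tau\le b$ on $\{\tau\le T\}$, for constants $0<a\le b$. The process
\begin{equation}\label{version}
\Big(\big((Y_{t-}+u_t)\vee a\big)\wedge b-Y_{t-}\Big)\ind_{t\le\tau}
\end{equation}
agrees with $u$ at $\tau$, so by \eqref{attau} it is a version of $u$. We always use such a version for the jump integrand of a BSDE. Thus $u$ is null after $\tau$, and $Y_-+u$ lies between two positive constants.

\section{Model}\label{model}

The investor trades a savings account $S^0$ and a stock $S$, with
$$
dS^0_t=r_tS^0_t\,dt\;,\qquad dS_t=S_t(\nu_t\,dt+\sigma_t\,dB_t)\;.
$$
The coefficients are progressively measurable and satisfy the following conditions.
\begin{itemize}
\item[{\bf (H3)}] $r$ is non-negative and bounded.
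\item[{\bf (H4)}] $\nu$ and $\sigma$ are bounded, and $\sigma$ is bounded below by a positive constant.
\end{itemize}
This covers the rate $r_t=r^0_t\ind_{t<\tau}+r^1_t(\tau)\ind_{t\ge\tau}$ of \cite{IJLN}, whose particular form will play no role. After a change on a $dt\otimes d\bP$-null set, we may take $r$, $\nu$ and $\sigma$ predictable. The risk premium $\theta:=(\nu-r)/\sigma$ is bounded. By Doob's inequality, for every constant $a$, the supremum of the stochastic exponential $\E(a\int\theta\,dB)$ therefore has moments of all orders.

If the investor starts from $x>0$ at time $t$, holds the proportion $\pi$ of her wealth in the stock and consumes at rate $c$, her wealth solves
\begin{equation}\label{wealth}
dX_s=X_s\big[(r_s+\pi_s\sigma_s\theta_s)\,ds+\pi_s\sigma_s\,dB_s\big]-c_s\,ds\;,\qquad X_t=x\;.
\end{equation}

\begin{Definition}
$\A_t(x)$ is the set of predictable pairs $(\pi,c)$ on $[t,T]$ such that $\bE\int_t^T|\pi_s\sigma_s|^2ds<\infty$, $c\ge0$ and $X>0$.
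\end{Definition}

Fix $p\in(0,1)$. The value function of the primal problem is
$$
V(t,x):=\frac1p\,\esssup_{(\pi,c)\in\A_t(x)}G_t(\pi,c)\;,\qquad G_t(\pi,c):=\bE\Big[\int_t^Tc_s^p\,ds+X_T^p\,\Big|\,\G_t\Big]\;,
$$
and we put $\Psi_t:=p\,V(t,1)$. We shall use the notation
$$
q:=\frac{p}{p-1}<0\;,\qquad \beta:=\frac1{1-p}\;,\qquad k_t:=-qr_t+\frac12q(q-1)\theta_t^2\;.
$$
Note that $q+\beta=1$, that $p\beta=-q$, and that $k$ is non-negative and bounded. As in \cite{Nu}, we let $\mu$ be the Lebesgue measure on $[0,T]$ plus a unit mass at $T$.

\section{Dual approach}\label{dual}

\subsection{Dual optimization problem}

\begin{Definition}
$\Gamma$ is the set of predictable processes $\gamma$, null after $\tau$, such that $1+\gamma$ lies between two positive constants.
\end{Definition}

Each $\gamma\in\Gamma$ defines an equivalent martingale measure, with density process $\E(-\int\theta\,dB+\int\gamma\,dM)$. The discounted density is
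\begin{equation}\label{Z}
Z^\gamma_t:=\exp\Big(-\int_0^t\big(r_s+\tfrac12\theta_s^2+\lambda_s\gamma_s\big)ds-\int_0^t\theta_s\,dB_s\Big)\,(1+\gamma_\tau)^{H_t}\;.
\end{equation}
The dual problem is to minimize over $\Gamma$ the quantity
$$
J_t(\gamma):=\bE\Big[\int_{[t,T]}\big(Z^\gamma_s/Z^\gamma_t\big)^q\,\mu(ds)\,\Big|\,\G_t\Big]\;.
$$
The BSDE attached to this problem in \cite{IJLN} is
\begin{equation}\label{BSDE}
\begin{split}
\Phi_t=1&-\int_t^T\Big((\beta\lambda_s-k_s)\Phi_s+q\theta_s\wh\varphi_s-\beta\lambda_s(\Phi_s+\wt\varphi_s)^{1-p}\Phi_s^p-1\Big)ds\\
&-\int_t^T\wh\varphi_s\,dB_s-\int_t^T\wt\varphi_s\,dH_s\;.
\end{split}
\end{equation}
In differential form, it says that $\Phi_T=1$ and
\begin{equation}\label{BSDE2}
d\Phi_t=\big[-1-(k_t+\beta\lambda_t\gamma^*_t)\Phi_t+q\theta_t\wh\varphi_t\big]dt+\wh\varphi_t\,dB_t+\wt\varphi_t\,dH_t\;,
\end{equation}
where
\begin{equation}\label{gamma}
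\gamma^*_t:=\Big(\frac{\Phi_{t-}+\wt\varphi_t}{\Phi_{t-}}\Big)^{1-p}-1\;.
\end{equation}
With the version \eqref{version} of $\wt\varphi$, we have $\gamma^*\in\Gamma$ for every solution in $\B$.

\subsection{Solution of the BSDE}

\begin{Theorem}\label{thm1}
Under (H1)--(H4), the BSDE \eqref{BSDE} has a unique solution $(\Phi,\wh\varphi,\wt\varphi)$ in $\B$. One can choose $\wt\varphi$ so that $\Phi_{t-}+\wt\varphi_t\ge1$ for all $t$.
\end{Theorem}

We first absorb the terms in $\wh\varphi$ and $\gamma^*$ of the drift of \eqref{BSDE2} into a change of probability. Let
$$
D:=\E\Big(-q\int\theta\,dB-qM\Big)=\E\Big(-q\int\theta\,dB\Big)\,\beta^{H}\,e^{q\int_0^\cdot\lambda_s ds}\;.
$$
Since $0<D\le\beta\,\E(-q\int\theta\,dB)$, it is a square integrable martingale, and we set $d\bQ:=D_T\,d\bP$. By Girsanov's theorem,
$$
B^\bQ:=B+q\int_0^\cdot\theta_s\,ds\qquad\text{and}\qquad M^\bQ:=H-\beta\int_0^\cdot\lambda_s\,ds
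$$
are $\bQ$-martingales. They represent every bounded $\bQ$-martingale $N$. Indeed, \eqref{PRP} applied to $DN$ gives $d(DN)=D_-(a\,dB+b\,dM)$ for some predictable $a$ and $b$, and It\^o's formula for the quotient $(DN)/D$ gives
\begin{equation}\label{PRPQ}
dN=(a+q\theta N_-)\,dB^\bQ+\beta^{-1}(b+qN_-)\,dM^\bQ\;.
\end{equation}

Let $L^\infty$ be the Banach space of bounded $\G_{\tau\wedge T}$-measurable random variables, with norm $\|\cdot\|$. For $v\in L^\infty$, define the adapted processes
$$
K^v_t:=\exp\Big(\int_0^tk_s\,ds+vH_t\Big)\;,\qquad Y^v_t:=\bE^\bQ\Big[\int_{[t,T]}\frac{K^v_s}{K^v_t}\,\mu(ds)\,\Big|\,\G_t\Big]\;.
$$
Equivalently, $Y^v$ is the c\`adl\`ag process such that
\begin{equation}\label{char}
Y^v_T=1\qquad\text{and}\qquad K^vY^v+\int_0^\cdot K^v_s\,ds\quad\text{is a $\bQ$-martingale.}
\end{equation}
Finally, we put $C_0:=(1+T)e^{T\|k\|_\infty}$ and
$$
\T v:=p\,\big(\ln Y^v_{\tau-}-\ln Y^v_\tau\big)\ind_{\tau\le T}\;.
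$$

\begin{Proposition}\label{contraction}
For every $v\in L^\infty$, we have $Y^v\in\Ss^{\infty,+}$, and $1\le Y^v_t\le C_0$ for $t\ge\tau$. The map $\T$ is a contraction of $L^\infty$ with constant $p$.
\end{Proposition}

\begin{proof}
For $s\ge t$, we have $K^v_s/K^v_t=\exp\big(\int_t^sk_u\,du+v\ind_{t<\tau\le s}\big)$. Recall that $k\ge0$ and that $\mu$ has a unit mass at $T$. Hence, for $v,w\in L^\infty$,
\begin{equation}\label{three}
1\le Y^0_t\le C_0\;,\qquad Y^v_t=Y^0_t\ \text{ on }\{\tau\le t\}\;,\qquad Y^v_t\le e^{\|v-w\|}\,Y^w_t\;.
\end{equation}
By right-continuity, these relations hold almost surely for all $t$ at once. They give the first assertion, so $\T$ maps $L^\infty$ into itself. On $\{\tau\le T\}$, they also give $Y^v_\tau=Y^w_\tau$, and therefore
$$
|\T v-\T w|=p\,\big|\ln Y^v_{\tau-}-\ln Y^w_{\tau-}\big|\le p\,\|v-w\|\;.\qedhere
$$
\end{proof}

The link with the BSDE is an integration by parts.

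\begin{Lemma}\label{parts}
Let $v\in L^\infty$ and $Y\in\Ss^{\infty,+}$, and let $z,\gamma$ be predictable with $\int_0^T(z_t^2+\lambda_t\gamma_t^2)\,dt<\infty$ a.s. The following equations are equivalent:
\begin{gather}
d(K^vY)+K^v\,dt=K^v_-\big(z\,dB^\bQ+Y_-\gamma\,dM^\bQ\big)\;,\label{eqA}\\
dY=\big[-1-(k+\beta\lambda\gamma)Y+q\theta z\big]dt+z\,dB+Y_-\big(e^{-v}(1+\gamma)-1\big)dH\;.\label{eqB}
\end{gather}
\end{Lemma}

\begin{proof}
The process $K^v$ is positive and of finite variation. Away from $\tau$ we have $d(K^vY)=K^v(dY+kY\,dt)$, so the continuous parts of the two equations agree. At $\tau$, the process $K^v$ is multiplied by $e^v$, and both equations state that $e^vY_\tau=(1+\gamma_\tau)Y_{\tau-}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}: existence]
Let $v$ be the fixed point of $\T$ and let $\Phi:=Y^v$. The martingale in \eqref{char} is bounded. By \eqref{PRPQ}, there are predictable processes $\wh\varphi$ and $\gamma$ such that \eqref{eqA}, and hence \eqref{eqB}, holds with $(Y,z)=(\Phi,\wh\varphi)$. On $\{\tau\le T\}$, the jump in \eqref{eqB} and the equation $v=\T v$ give
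\begin{equation}\label{jump}
1+\gamma_\tau=e^v\,\frac{\Phi_\tau}{\Phi_{\tau-}}=\Big(\frac{\Phi_\tau}{\Phi_{\tau-}}\Big)^{1-p}\;.
\end{equation}
The predictable process $\Phi_-(|1+\gamma|^\beta-1)$ is thus equal to $\Phi_\tau-\Phi_{\tau-}$ at $\tau$. Let $\wt\varphi$ be its version \eqref{version} with $a=1$ and $b=C_0$, a choice allowed by Proposition \ref{contraction}. Then $\Phi_{t-}+\wt\varphi_t\ge1$ for $t\le\tau$ by construction, and for $t>\tau$ by the same proposition. By \eqref{jump}, the process $\gamma^*$ of \eqref{gamma} agrees with $\gamma$ at $\tau$, hence $\lambda\,dt\otimes d\bP$-a.e. So \eqref{eqB} is exactly \eqref{BSDE2}.

It remains to check integrability. The process $\wt\varphi$ is bounded, so it lies in $\Hh^2(M)$. Apply It\^o's formula to $\Phi^2$ up to $T_n:=T\wedge\inf\{t:\int_0^t\wh\varphi_s^2\,ds\ge n\}$. All the processes in \eqref{BSDE2} other than $\wh\varphi$ and $B$ are bounded, so there are constants $C$ and $C'$, independent of $n$, such that
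$$
\bE\int_0^{T_n}\wh\varphi_t^2\,dt\le C+C\,\bE\int_0^{T_n}|\wh\varphi_t|\,dt\le C'+\frac12\,\bE\int_0^{T_n}\wh\varphi_t^2\,dt\;.
$$
Letting $n\to\infty$, we get $\wh\varphi\in\Hh^2$.
\end{proof}

\subsection{Uniqueness of the solution}

The same computation, read backwards, turns a solution into a fixed point.

\begin{proof}[Proof of Theorem \ref{thm1}: uniqueness]
Let $(\Phi,\wh\varphi,\wt\varphi)\in\B$ be any solution, and set $v:=p\,(\ln\Phi_{\tau-}-\ln\Phi_\tau)\ind_{\tau\le T}\in L^\infty$. By \eqref{gamma}, we have $e^{-v}(1+\gamma^*_\tau)=\Phi_\tau/\Phi_{\tau-}$ on $\{\tau\le T\}$. So \eqref{BSDE2} is \eqref{eqB} with $(Y,z,\gamma)=(\Phi,\wh\varphi,\gamma^*)$. By Lemma \ref{parts}, the bounded process $K^v\Phi+\int_0^\cdot K^v_s\,ds$ is a $\bQ$-local martingale, hence a $\bQ$-martingale. From \eqref{char} we get $\Phi=Y^v$, and then $v=\T v$. This determines $v$, and therefore $\Phi$. Finally, $\wh\varphi$ is determined by $[\Phi,B]=\int_0^\cdot\wh\varphi_s\,ds$, and $\wt\varphi$ by $\wt\varphi_\tau=\Phi_\tau-\Phi_{\tau-}$.
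\end{proof}

\begin{Remark}
The proof gives an approximation of $\Phi$ by solutions of linear problems. Let $v_0=0$ and $v_{n+1}=\T v_n$. By \eqref{three}, $\|\T0\|\le p\ln C_0$, and so $|\ln Y^{v_n}_t-\ln\Phi_t|\le\beta\,p^{n+1}\ln C_0$ for all $t$. This bound does not involve the intensity.
\end{Remark}

\section{Primal problem and optimal strategy}\label{primal}

From now on, $(\Phi,\wh\varphi,\wt\varphi)$ is the solution given by Theorem \ref{thm1}, $\gamma^*$ is defined by \eqref{gamma}, and $Z^*:=Z^{\gamma^*}$. We solve the two optimization problems together.

\begin{Theorem}\label{thm2}
Assume (H1)--(H4). For all $t\in[0,T]$ and $x>0$,
$$
\Phi_t=J_t(\gamma^*)=\essinf_{\gamma\in\Gamma}J_t(\gamma)\;,\qquad V(t,x)=\frac{x^p}{p}\,\Phi_t^{1-p}\;.
$$
An optimal strategy in $\A_t(x)$ and its wealth process are given, for $s\in[t,T]$, by
\begin{equation}\label{opt}
\pi^*_s=\frac1{\sigma_s}\Big(\frac{\wh\varphi_s}{\Phi_{s-}}+\frac{\theta_s}{1-p}\Big)\;,\qquad c^*_s=\frac{X^*_s}{\Phi_{s-}}\;,\qquad X^*_s=\frac{x}{\Phi_t}\Big(\frac{Z^*_s}{Z^*_t}\Big)^{-\beta}\Phi_s\;.
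\end{equation}
\end{Theorem}

For $t=0$ and $\eta^*:=(x/\Phi_0)^{p-1}$, this is the strategy of \cite[Proposition 4]{IJLN}, with $c^*_s=(\eta^*Z^*_{s-})^{1/(p-1)}$. We begin with its admissibility.

\begin{Lemma}\label{admissible}
The pair $(\pi^*,c^*)$ belongs to $\A_t(x)$, and its wealth process is $X^*$.
\end{Lemma}

\begin{proof}
Let $I_s:=(x/\Phi_t)(Z^*_s/Z^*_t)^{-\beta}$, so that $X^*=I\Phi$. We have $\beta r+\frac12\beta(\beta+1)\theta^2=k+r+\beta\theta^2$, so \eqref{Z} gives
$$
dI=I_-\Big[\big(k+\beta\lambda\gamma^*+r+\beta\theta^2\big)ds+\beta\theta\,dB+\big((1+\gamma^*)^{-\beta}-1\big)dH\Big]\;.
$$
By \eqref{gamma}, $\Phi$ is multiplied by $(1+\gamma^*_\tau)^\beta$ at $\tau$. Hence $X^*$ is continuous and $c^*=I_-$. Using \eqref{BSDE2} and $q+\beta=1$, we obtain
$$
dX^*=I\big[(r+\beta\theta^2)\Phi+\theta\wh\varphi-1\big]ds+I\big(\wh\varphi+\beta\theta\Phi\big)dB\;.
$$
This is the linear equation \eqref{wealth} for $(\pi^*,c^*)$. Moreover, $X^*$ and $c^*$ are positive, and $\pi^*\sigma\in\Hh^2$.
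\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
{\bf Step 1.} \emph{An inequality.} Let $(\pi,c)\in\A_t(x)$ and $\gamma\in\Gamma$, and write $Z_s:=Z^\gamma_s/Z^\gamma_t$ for $s\in[t,T]$. The positive process $W_s:=Z_sX_s+\int_t^sZ_uc_u\,du$ satisfies
$$
W_t=x\;,\qquad dW=Z_-X\big[(\pi\sigma-\theta)\,dB+\gamma\,dM\big]\;.
$$
It is a local martingale, hence a supermartingale. With the convention $c_T:=X_T$, this gives $\bE\big[\int_{[t,T]}Zc\,d\mu\,\big|\,\G_t\big]\le x$. Since $c^p=(Zc)^p(Z^q)^{1-p}$, H\"older's inequality for $\bE\big[\int_{[t,T]}\cdot\;d\mu\,\big|\,\G_t\big]$ yields
\begin{equation}\label{holder}
G_t(\pi,c)\le x^p\,J_t(\gamma)^{1-p}\;.
\end{equation}

{\bf Step 2.} \emph{The case of equality.} Take $(\pi^*,c^*)$ and $\gamma^*$ in Step 1. Since $1-\beta=q$,
$$
W_s=\frac{x}{\Phi_t}\Big(Z_s^q\,\Phi_s+\int_t^sZ_u^q\,du\Big)\;.
$$
By \eqref{Z}, $Z^q$ is at most a constant times $\E(-q\int_t^\cdot\theta\,dB)$. So $\sup_sW_s$ is integrable and $W$ is a martingale. The equality $\bE[W_T\,|\,\G_t]=x$ means that $J_t(\gamma^*)=\Phi_t$. Since $-p\beta=q$, we also get
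$$
G_t(\pi^*,c^*)=(x/\Phi_t)^p\,J_t(\gamma^*)=x^p\,\Phi_t^{1-p}\;.
$$
Now \eqref{holder} with $\gamma=\gamma^*$ shows that $G_t(\pi,c)\le G_t(\pi^*,c^*)$ for every $(\pi,c)\in\A_t(x)$. With $(\pi,c)=(\pi^*,c^*)$, it shows that $\Phi_t\le J_t(\gamma)$ for every $\gamma\in\Gamma$.
\end{proof}

In particular, $\Psi=\Phi^{1-p}$. The BSDE of the primal problem is
\begin{equation}\label{BSDEprimal}
\begin{split}
\Psi_t=1&-\int_t^T\Big(-(1-p)\Psi_s^q-pr_s\Psi_s+\frac q2\Big(\theta_s^2\Psi_s+\frac{\wh\psi_s^2}{\Psi_s}\Big)+q\theta_s\wh\psi_s\Big)ds\\
&-\int_t^T\wh\psi_s\,dB_s-\int_t^T\wt\psi_s\,dM_s\;.
\end{split}
\end{equation}

\begin{Theorem}\label{thm3}
Under (H1)--(H4), the BSDE \eqref{BSDEprimal} has a unique solution in $\B$. Its first component is the value process $\Psi$, and it is given by
\begin{equation}\label{change}
\Psi=\Phi^{1-p}\;,\qquad \wh\psi=(1-p)\,\Phi_-^{-p}\,\wh\varphi\;,\qquad \wt\psi=(\Phi_-+\wt\varphi)^{1-p}-\Phi_-^{1-p}\;.
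\end{equation}
\end{Theorem}

\begin{proof}
In this proof, $(\Phi,\wh\varphi,\wt\varphi)$ and $(\Psi,\wh\psi,\wt\psi)$ denote any two elements of $\B$ related by \eqref{change}, with jump integrands as in \eqref{version}. Either triple determines the other, and $\wt\psi=\Psi_-\gamma^*$. By It\^o's formula, applied in both directions, the equations $d\Phi=f\,dt+\wh\varphi\,dB+\wt\varphi\,dH$ and
$$
d\Psi=\Big[(1-p)\Phi^{-p}f+\frac q2\,\frac{\wh\psi^2}{\Psi}+\lambda\wt\psi\Big]dt+\wh\psi\,dB+\wt\psi\,dM
$$
are equivalent. We have $\Phi^{-p}=\Psi^q$ and $(1-p)k=pr-\frac q2\theta^2$. So $f$ is the drift of \eqref{BSDE2} if and only if
$$
(1-p)\Phi^{-p}f=-(1-p)\Psi^q-pr\Psi+\frac q2\theta^2\Psi-\lambda\wt\psi+q\theta\wh\psi\;,
$$
that is, if and only if the drift of $\Psi$ is that of \eqref{BSDEprimal}. Thus \eqref{change} is a bijection between the solutions in $\B$ of the two BSDEs, and Theorems \ref{thm1} and \ref{thm2} conclude the proof.
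\end{proof}

\begin{Remark}
In \cite[Proposition 6 and Theorem 2]{IJLN}, the last integral of \eqref{BSDEprimal} is printed with $dH$ in place of $dM$. This is a misprint, since the It\^o computations made there lead to \eqref{BSDEprimal}, and the correction is necessary. If $\Psi$ solved both equations, the integrands would be the same and $\lambda\wt\psi$ would vanish, so $\Psi$ would be continuous. The fixed point of $\T$ would then be $0$.

This fails for $\nu=0$, $\sigma=1$, $r_t=\ind_{t>\tau}$ and $\tau$ standard exponential, independent of $B$. In that case $k_t=\kappa\ind_{t>\tau}$ for a constant $\kappa>0$. Put $a(t):=\int_{[t,T]}e^{\kappa(s-t)}\mu(ds)$, so that $Y^0_t=a(t)$ for $t\ge\tau$. On $\{t<\tau\}$, the event $\{\tau>T\}$ has conditional $\bQ$-probability $e^{-\beta(T-t)}$, whence
$$
Y^0_t\le a(t)-e^{-\beta(T-t)}\big(e^{\kappa(T-t)}-1\big)\;.
$$
Therefore $Y^0_{\tau-}<Y^0_\tau$ on $\{\tau<T\}$, and $\T0\neq0$.
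\end{Remark}

\section{Conclusion}

Under (H1)--(H4) and for $p\in(0,1)$, the only nonlinear part of the dual BSDE of \cite{IJLN} is the choice of its jump at the change of regime. In logarithmic scale, this jump is the fixed point of a contraction with constant $p$. The well-posedness of both BSDEs, the two value functions and the optimal strategy then follow from martingale representation, It\^o's formula and H\"older's inequality. The argument relies on there being a single jump, since this is what makes $Y^v_\tau$ independent of $v$.

\end{document}
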